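\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{algorithm}{ALGORITHM}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A polynomial-time homotopy method for holomorphic systems with a priori bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The homotopy method for multilinear systems with M-tensors relies on a unique
nonsingular solution path. We show that, for holomorphic homotopies, an a priori
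bound is enough. Let $H(x,t)$ be a bounded holomorphic map, known only through its
values, with $x$ in a convex polyhedron in $\bC^n$ and $t$ in a chain of discs leading
from $0$ to $1$. Suppose that the approximate solutions connected to the starting
point stay away from the boundary of the polyhedron. We give a deterministic
algorithm that finds one of them at $t=1$, with residual at most $\varepsilon$. Its bit
complexity is polynomial in the size of the polyhedron and the chain, and in the
logarithms of the bound on $H$, the inverse margins and $1/\varepsilon$. No uniqueness,
regularity, genericity or degree bound is assumed. We obtain a polynomial-time form
of Rouch\'e's theorem in $n$ variables. We also compute complex approximate
solutions of nonsingular multilinear systems, at a cost that depends only
polylogarithmically on the order of the tensor and on its nonsingularity constant.
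\end{abstract}

\section{Introduction}

Throughout, $\|\cdot\|$ is the maximum norm on $\bC^n$ or an operator norm induced by
it. A tensor $\cA$ of order $m\ge2$ and dimension $n$, together with a vector $b$,
determines the multilinear system
\begin{equation}\label{multisys}
\cA x^{m-1}=b,\qquad
(\cA x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\end{equation}
One calls $\cA$ a nonsingular M-tensor if $\cA=\alpha\cI-\cB$, where $\cI$ is the
identity tensor, $\cB$ is nonnegative, and $\alpha$ exceeds the spectral radius of
$\cB$. The last condition holds exactly when $\cA v^{m-1}>0$ for some $v>0$
\cite{DQW13}.

For such a tensor and $b>0$, Ding and Wei \cite{DW16} proved that (\ref{multisys})
has exactly one positive solution. Han \cite{Han17} computed it by following the
zeros of
\begin{equation}\label{han}
H(x,t)=(t\cA+(1-t)\cI)x^{m-1}-b .
\end{equation}
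He showed that, for real $t$ from $0$ to slightly beyond $1$, the positive zero is
unique and its Jacobian is nonsingular. Later methods, such as \cite{Guo22,LXG21},
also depend on the sign structure.

One feature of (\ref{han}) needs no positivity of $b$. A positive diagonal scaling
brings $\cA$ to the form $\cI-\cB$, where the row sums of $\cB$ are at most some
$\theta<1$. Then
$$\|H(x,t)\|\ge(1-\theta|t|)\,\|x\|^{m-1}-\|b\|$$
for all complex $x$, $t$ and $b$. So the solutions obey an a priori bound on a
\emph{complex} neighborhood of $[0,1]$. Since Leray and Schauder \cite{LS34}, a priori
bounds have been the standard way of proving that a homotopy reaches a solution. We
ask whether they also make the solution easy to find.

Over the reals they do not. Approximating Brouwer fixed points requires
exponentially many function evaluations \cite{HPV89}, and finding the end of a
homotopy path is PSPACE-complete \cite{GPS13}. For complex polynomials, the work on
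Smale's 17th problem gives polynomial cost on average over random systems
\cite{BP09,BC11,Lai17}, including systems given by evaluation programs \cite{BCL20}.
For a fixed system, the bound in \cite[Theorem 3.7]{BC11} is quadratic in the largest
condition number of a zero. Paths whose length is logarithmic in the condition number
exist \cite{BS09}, but their construction uses the zero being sought. All these
results are algebraic and global. Their bounds grow polynomially with the degree, and
they do not place the zero in a prescribed region. Worst-case zero finding for complex
polynomials has also been proposed as a source of hard total search problems
\cite{AGR24}.

In this paper we answer the question affirmatively for holomorphic homotopies on
convex polyhedra, when the a priori bound holds on a chain of complex discs
(Theorem \ref{main}). The algorithm is deterministic and uses only approximate values
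of $H$. Its cost is polynomial in the size of the polyhedron, in the size of the
chain, and in the logarithms of all analytic parameters. The solution set may branch
or be singular anywhere, including at both ends. The output stays in the same
component of approximate solutions as the starting point. The method yields the
following in polynomial time.
\begin{itemize}
\item An approximate zero, inside a prescribed open set, of a holomorphic map that
satisfies Rouch\'e's condition relative to a map with a known zero. The margin in the
condition may be exponentially small (Theorem \ref{rouche}).
\item An approximate zero of a sparse system with exponents written in binary,
provided that its Newton polytopes are full-dimensional and comparable within a
polynomial factor (Theorem \ref{sparse}). This covers (\ref{multisys}) for every $b$
and every tensor whose nonsingularity constant has polynomial length
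(Corollary \ref{tensor}).
\item A point of an algebraic variety that approximately satisfies a complementary
number of polynomial equations, given local equations of the variety and one regular
rational point on it (Theorem \ref{variety}).
\end{itemize}
Here ``approximate'' always refers to the residual. Without a further conditioning
assumption, we make no claim about the distance to an exact zero.

The main step is an algorithmic maximum principle on complex curves
(Theorem \ref{maxp}). The route of $t$ is not fixed in advance. Instead we climb a
bounded subharmonic function built from the Taylor coefficients of the curve. It is
designed so that any coefficient which forces a short step also guarantees a constant
relative gain in that step.

Several ingredients are borrowed. Choosing steps by ratios of Taylor coefficients
appears in \cite{TVV20}, and the homotopy $P(x)=wP(x_0)$ is classical \cite{Sm81}. The
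logarithmic barrier comes from interior point methods. Paths along which a
subharmonic function grows were studied in \cite{Fug75}. Barvinok's method
\cite{Bar16} also turns a complex neighborhood into an algorithm, though it requires
that neighborhood to be free of singularities.

Section 2 constructs the method and proves the complexity bound. Section 3 gives the
applications.

\section{A Homotopy Method}

We call a complex number \emph{rational} if its real and imaginary parts are rational.
A \emph{normalized polyhedron} is a set
$$\Omega=\{x\in\bC^n:\ s_a(x):=\Re\xi_a(x)>0,\ a=1,\ldots,q\},$$
where the $\xi_a$ are affine functions with rational coefficients, their linear parts
$\ell_a$ span the dual of $\bC^n$, and $s_a<1$ on $\Omega$. Every bounded open rational
polytope has this form after scaling. We put $s(x)=\min_{1\le a\le q}s_a(x)$.

A holomorphic map is given by an oracle which, for a rational point of its domain and
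an integer $k$, returns the value to $k$ binary places. We count bit operations, and
a call costs the length of the query and the answer. To \emph{compute} a point that
need not be rational means to produce it within $2^{-k}$, for any requested $k$, in
time that is also polynomial in $k$. The parameters $M\ge1$ and
$\delta,\varepsilon\in(0,1)$ may be taken to be powers of two.

We begin with a single curve. Let $D\subset\bC^{n+1}$ be a normalized polyhedron with
points $y=(x,z)$, and suppose that $\xi_1(y)=z$. Let $G:D\to\bC^n$ be holomorphic with
$\|G\|\le M$. Put
$$\Phi(y)=(G(y),z),\qquad \Delta=\det\Phi'=\det D_xG .$$
Let $p_0=(x_0,z_0)$ be a rational point with $s(p_0)\ge\delta$ and
$|\Delta(p_0)|\ge\delta$. For an integer $\beta\ge0$, define
$$E(y)=e^{\beta(z-z_0)}\Delta(y)/\Delta(p_0).$$

Choose an integer $L\ge10$ that is at least $q$, $\beta$, $\log_2(M/\delta)$ and the
length of the description of $D$. Take it large enough that $C=2^L$ satisfies
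$\|\ell_a\|\le C$, $\|v\|\le C\max_a|\ell_a(v)|$ for all $v$, and
\begin{equation}\label{bounds}
\|\Phi'\|,\ \|\Phi''\|,\ |E|,\ \|E'\|,\ \|E\,(\Phi')^{-1}\|\ \le\ C
\qquad\text{on }\{s\ge\delta/4\}.
\end{equation}
The matrix $E(\Phi')^{-1}$ is a holomorphic multiple of the adjugate of $\Phi'$. So
Cauchy's estimates give such an $L$ that is polynomial in the length of $D$, $\beta$
and $\log(M/\delta)$, and does not otherwise depend on $p_0$.

Call $p$ \emph{regular} if $s(p)\ge\delta/2$ and $|E(p)|\ge1/4$. Call it \emph{active}
if $s(p)\ge\delta$ and $|E(p)|\ge1/2$.

\begin{lemma}\label{inv}
If $p$ is regular and $\|g-\Phi(p)\|\le C^{-5}$, then $\Phi(y)=g$ has a unique solution
$\Psi(p,g)$ with $\|y-p\|\le C^{-3}$. It is continuous in $(p,g)$, and holomorphic in
any parameter on which $p$ and $g$ depend holomorphically.
\end{lemma}

\begin{proof}
On the ball $\|y-p\|\le C^{-3}$ we have $s\ge\delta/2-C^{-2}\ge\delta/4$. Also
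$\|\Phi'(p)^{-1}\|\le4C$. The map
\begin{equation}\label{iter}
y\mapsto y-\Phi'(p)^{-1}(\Phi(y)-g)
\end{equation}
therefore has derivative of norm at most $4/C\le1/2$ on this ball. It moves $p$ by at
most $4C^{-4}\le C^{-3}/2$. Hence it is a contraction of the ball into itself. Its
iterates from $p$ converge uniformly in $(p,g)$, which gives the remaining claims.
\end{proof}

Let $e$ be the last unit vector of $\bC^{n+1}$. For regular $p$, the curve
$$y_p(\zeta)=\Psi(p,\Phi(p)+\zeta e),\qquad|\zeta|\le C^{-5},$$
is the integral curve through $p$ of the vector field $(\Phi')^{-1}e$. Put $\xi_0=E$
and $s_0=|E|$. For $0\le a\le q$, let $c_{a,k}(p)$ be the $k$th Taylor coefficient of
$\xi_a\circ y_p$ at $0$. Since $k!\,c_{a,k}$ is the $k$th derivative of $\xi_a$ along
the vector field, $c_{a,k}$ is holomorphic where $\Delta\ne0$, and
\begin{equation}\label{shift}
\frac{d}{d\zeta}\,c_{a,k}(y_p(\zeta))=(k+1)\,c_{a,k+1}(y_p(\zeta)).
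\end{equation}
Moreover $|\xi_a(y_p(\zeta))-\xi_a(p)|\le1$ for $|\zeta|\le C^{-5}$, so
\begin{equation}\label{crude}
|c_{a,k}(p)|\le C^{5k}\qquad(k\ge1,\ p\text{ regular}).
\end{equation}

The step size comes from a ratio test. Let $K=7L$. Put $\mu_{a,0}=s_a$ and
$\mu_{a,k}=\max\{s_a,|c_{a,k}|\}$ for $k\ge1$, and define
$$\lambda(p)=\max_{0\le a\le q,\ 0\le k<K}\ \frac{|c_{a,k+1}(p)|}{\mu_{a,k}(p)} .$$
Because $c_{1,1}=1$ and $s_1<1$, we have $\lambda>1$. It follows that
$\mu_{a,k+1}\le\lambda\mu_{a,k}$ for $k<K$, and hence
\begin{equation}\label{geom}
|c_{a,k}|\le s_a\lambda^k\qquad(1\le k\le K).
\end{equation}
The next lemma shows that these finitely many inequalities certify analytic
continuation.

\begin{lemma}\label{trust}
Let $p$ be active and $\lambda=\lambda(p)$. Then $y_p$ extends holomorphically to
$|\zeta|<1/(8\lambda)$. On this disc $\Phi(y_p(\zeta))=\Phi(p)+\zeta e$ and
$\|y_p(\zeta)-p\|\le C$, and every point within $C^{-3}$ of $y_p(\zeta)$ is regular.
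\end{lemma}

\begin{proof}
Let $Y$ and $\hat E$ be the Taylor polynomials of degree $K$ of $y_p$ and $E\circ y_p$.
For $a\ge1$ the function $\xi_a$ is affine, so $\xi_a\circ Y$ is the Taylor polynomial
of $\xi_a\circ y_p$. By (\ref{geom}), for $|\zeta|\le1/(4\lambda)$,
$$|\xi_a(Y)-\xi_a(p)|\le s_a(p)/3\quad(a\ge1),\qquad|\hat E-E(p)|\le|E(p)|/3 .$$
Thus $s(Y)\ge2\delta/3$, $\|Y-p\|\le C/3$ and $1/3\le|\hat E|\le4C/3$ on this disc.

By (\ref{bounds}), the functions
$$\Phi(Y(\zeta))-\Phi(p)-\zeta e\qquad\text{and}\qquad E(Y(\zeta))-\hat E(\zeta)$$
are bounded there by $C^2$. Both vanish to order $K+1$ at $0$. By the Schwarz lemma
they are at most $C^22^{-K}=C^{-5}$ for $|\zeta|\le1/(8\lambda)$.

For such $\zeta$, every point within $2C^{-3}$ of $Y(\zeta)$ has
$$s\ge2\delta/3-2C^{-2}\ge\delta/2,\qquad|E|\ge1/3-C^{-5}-2C^{-2}\ge1/4,$$
and so is regular. By Lemma \ref{inv}, $\Psi(Y(\zeta),\Phi(p)+\zeta e)$ is defined and
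holomorphic, and lies within $C^{-3}$ of $Y(\zeta)$. It equals $p$ at $\zeta=0$, so by
uniqueness it agrees with $y_p$ near $0$. This is the required extension.
\end{proof}

We now define the function to be climbed. Put
$$K_1=5LK,\qquad N=(q+1)K(L+K_1+1)^2,\qquad\Lambda=N(L+1),$$
and let $I=\{(a,k):0\le a\le q,\ 1\le k<K\}\cup\{(0,0)\}$. Set
\begin{equation}\label{pot}
\Theta=|E|^{2N}\ \prod_{a=1}^q\frac1{s_a}\
\prod_{(a,k)\in I}\ \prod_{j=-L}^{K_1}\bigl(1+4^{-j}|c_{a,k}|^2\bigr).
\end{equation}
At most $(q+1)K(L+K_1+1)$ factors follow $|E|^{2N}$. At a regular point, each of them
lies between $1$ and $4^{L+K_1+1}$, by (\ref{bounds}) and (\ref{crude}). Therefore
\begin{equation}\label{range}
|E|^{2N}\le\Theta\le(2|E|)^{2N}\le4^\Lambda\qquad\text{at regular points}.
\end{equation}

\begin{lemma}\label{step}
Let $p$ be an active rational point with $\Theta(p)\ge1$. In time polynomial in $L$ and
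the length of $p$, one can find a regular point $p'$ with coordinates in
$2^{-4\Lambda}\bZ[i]$ such that $\|p'-p\|\le2C$ and
$$\Theta(p')\ge(1+2^{-15})\,\Theta(p).$$
It is joined to $p$ by a path of regular points on which
$\|G-G(p)\|\le C2^{-3\Lambda}$.
\end{lemma}

\begin{proof}
\emph{The gain.} If $\Re\xi>0$, the function $\tau\mapsto e^{-\tau\xi/2}$ has squared
norm $1/\Re\xi$ in $L^2(0,\infty)$, and it depends holomorphically on $\xi$. Take the
tensor product of these functions for $\xi_1,\ldots,\xi_q$, the vectors
$(1,2^{-j}c_{a,k})$, and the scalar $E^N$. This gives a holomorphic map $V$ into a
Hilbert space with $\Theta=|V|^2$.

Write $V(y_p(\zeta))=\sum_kv_k\zeta^k$ and $f=\Theta\circ y_p$. At $\zeta=0$,
$$|v_1|^2=\partial\bar\partial f
=f\,(\partial\bar\partial\log f+|\partial\log f|^2)
\ge\Theta(p)\,\partial\bar\partial\log f .$$
The factor $|E|^{2N}$ contributes zero to $\partial\bar\partial\log f$. The other
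factors contribute nonnegative terms, because for holomorphic $g$
$$\partial\bar\partial\log\frac1{\Re g}=\frac{|g'|^2}{4(\Re g)^2},\qquad
\partial\bar\partial\log(1+|g|^2)=\frac{|g'|^2}{(1+|g|^2)^2}.$$

Let $(a,k)$ attain the maximum defining $\lambda=\lambda(p)$. If $k=0$ and $a\ge1$,
the factor $1/s_a$ contributes $\lambda^2/4$. Otherwise $(a,k)\in I$. Since
$2^{-L}\le\mu_{a,k}(p)\le2^{K_1}$, some $j\in[-L,K_1]$ satisfies
$\mu_{a,k}(p)\le2^j\le2\mu_{a,k}(p)$. For $g=2^{-j}c_{a,k}\circ y_p$ we have
$|g(0)|\le1$, and $|g'(0)|\ge\lambda/2$ by (\ref{shift}). This factor contributes at
least $\lambda^2/16$. In both cases, for any rational $h$ with
$1/(32\lambda)\le h\le1/(16\lambda)$,
\begin{equation}\label{gain}
h^2|v_1|^2\ge2^{-14}\,\Theta(p).
\end{equation}

\emph{The candidates.} Let $\omega$ be a primitive root of unity of order $3\Lambda$,
and put $y_l=y_p(h\omega^l)$ for $0\le l<3\Lambda$. Lemma \ref{trust}, (\ref{range})
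and Cauchy's estimate give $|v_k|h^k\le2^{\Lambda-k}$. So the discrete Fourier
coefficients of $l\mapsto V(y_l)$ with indices $0$ and $1$ differ from $v_0$ and $hv_1$
by at most $2^{1-2\Lambda}$. By Parseval's identity and (\ref{gain}),
$$\frac1{3\Lambda}\sum_l\Theta(y_l)\ \ge\ (1+2^{-14})\,\Theta(p)-2^{3-\Lambda}.$$

Choose $p_l$ with coordinates in $2^{-4\Lambda}\bZ[i]$ and
$\|p_l-y_l\|\le2^{-3\Lambda}$. The ball of radius $C^{-3}$ about $y_l$ consists of
regular points, so $|V|\le2^\Lambda$ on it. The Schwarz lemma then gives
$|\Theta(p_l)-\Theta(y_l)|\le4C^32^{-\Lambda}$.

Evaluate each $\Theta(p_l)$ within $2^{-17}$, and let $p'$ be a candidate with the
largest computed value. Since $(8+4C^3)2^{-\Lambda}\le2^{-16}$,
$$\Theta(p')\ge(1+2^{-14})\Theta(p)-2^{-15}\ge(1+2^{-15})\Theta(p).$$
If $p'=p_l$, the path consists of the arc $y_p(\tau h\omega^l)$, $0\le\tau\le1$, on
which $G$ is constant, followed by the segment from $y_l$ to $p_l$.

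\emph{The cost.} Each of the following computations takes time polynomial in $L$, the
length of the point, the number of digits and the order requested. Near a regular
point, difference quotients give $\Phi'$ and $E$. The contraction (\ref{iter}), which
is stable under rounding, gives $y_p$ on $|\zeta|=C^{-5}/2$. The trapezoidal rule for
Cauchy's integral on that circle converges geometrically, and gives the Taylor
coefficients of $y_p$ and $E\circ y_p$.

Since $\lambda>1$ and all $\mu_{a,k}(p)\ge1/C$, we can compute $\lambda$ within ten
percent, which is enough to choose $h$. By Lemma \ref{trust}, the Taylor polynomial of
$y_p$ of degree $4\Lambda$ gives $y_l$ within $C2^{-4\Lambda}$. Finally, each $p_l$ is
regular, so its coefficients $c_{a,k}(p_l)$ are computable in the same way. The value
$\Theta(p_l)$ is a product of polynomially many such quantities, each of magnitude at
most $2^{L^{O(1)}}$.
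\end{proof}

\begin{theorem}\label{maxp}
Let $D$, $G$, $p_0$ and $E$ be as above. In time polynomial in $L$ and the length of
$p_0$, one can compute a point $y^*$ with
$$\delta/4\le s(y^*)\le2\delta,\qquad|E(y^*)|\ge1/3,\qquad\|y^*-p_0\|\le2^{18}\Lambda C,$$
which is joined to $p_0$ by a path in $D$ on which $G=G(p_0)$ and $\Delta\ne0$.
\end{theorem}

\begin{proof}
The point $p_0$ is active and $\Theta(p_0)\ge1$. Apply Lemma \ref{step} repeatedly, as
long as $s(p)\ge\delta$. Each new point is regular and has $\Theta\ge1$, so
$|E|\ge1/2$ there by (\ref{range}). Hence it is active unless $s<\delta$. As
$\Theta\le4^\Lambda$, the process stops after at most $2^{16}\Lambda$ steps. It ends at
a regular point with $s<\delta$ and $|E|\ge1/2$. All points visited have polynomial
length.

Concatenating the paths gives a path of regular points on which
$$\|G-G(p_0)\|\le2^{16}\Lambda C2^{-3\Lambda}\le C^{-5}.$$
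Apply to it the continuous map $y=(x,z)\mapsto\Psi(y,(G(p_0),z))$. This map fixes
$p_0$ and moves each point by at most $C^{-3}$, so it changes $s$ and $E$ by at most
$C^{-2}$. The image is the required path, and (\ref{iter}) computes its endpoint $y^*$.
\end{proof}

Theorem \ref{maxp} takes us to the boundary. The weight $e^{\beta z}$ rules out one of
the exits.

\begin{corollary}\label{disc}
Let $\Omega\subset\bC^n$ be a normalized polyhedron, and let
$H:\Omega\times\{|w|<3\}\to\bC^n$ be holomorphic with $\|H\|\le M$. Let $x_0$ be
rational, with $s(x_0)\ge\varepsilon$ and $|\det D_xH(x_0,1)|\ge\varepsilon$. In time
polynomial in the lengths of $\Omega$ and $x_0$ and in $\log(M/\varepsilon)$, one can
compute a point $(x^*,w^*)$ such that
$$|w^*|\le\varepsilon\qquad\text{or}\qquad s(x^*)\le\varepsilon .$$
It is joined to $(x_0,1)$ by a path on which $H=H(x_0,1)$ and $\det D_xH\ne0$.
\end{corollary}

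\begin{proof}
Let $T=\lceil2+\log(1/\varepsilon)\rceil$ and $\delta=\min\{\varepsilon/2,1/(4T)\}$.
Put
$$D=\Omega\times\{0<\Re z<1\},\qquad G(x,z)=H(x,e^{1-Tz}),\qquad p_0=(x_0,1/T).$$
The two new affine functions defining $D$ are $z$ and $1-z$. Cauchy's estimate gives a
bound $M_1$ for $|\Delta|$ on $\{s\ge\delta/4\}$, with $\log M_1$ polynomial. Take
$\beta=\lceil2T\log(4M_1/\varepsilon)\rceil$, and let $y^*=(x^*,z^*)$ be given by
Theorem \ref{maxp}.

If $\Re z^*\le2\delta$, then $\Re z^*-1/T\le-1/(2T)$. This would give
$|E(y^*)|\le e^{-\beta/(2T)}M_1/\varepsilon\le1/4$, which is impossible. So either
$s(x^*)\le2\delta\le\varepsilon$, or $\Re z^*\ge1-1/(2T)$. In the second case
$w^*=e^{1-Tz^*}$ satisfies $|w^*|\le e^{3/2-T}\le\varepsilon$.
\end{proof}

We can now prove the main result. A \emph{chain} is a sequence of distinct rational
numbers $0=t_0,t_1,\ldots,t_J=1$ in $\bC$. Its \emph{neighborhood} is
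$$U=\bigcup_{j=1}^J\{t\in\bC:\ |t-t_j|<3|t_j-t_{j-1}|\}.$$

\begin{theorem}\label{main}
Let $\Omega\subset\bC^n$ be a normalized polyhedron and $U$ the neighborhood of a chain.
Let $H:\Omega\times U\to\bC^n$ be holomorphic with $\|H\|\le M$. Let
$0<\varepsilon<\delta$, and let $x_0\in\Omega$ be rational with
$\|H(x_0,0)\|\le\varepsilon/2$. Denote by $\cW$ the connected component of
$\{(x,t)\in\Omega\times U:\|H(x,t)\|<\delta\}$ that contains $(x_0,0)$. Assume the a
priori bound
\begin{equation}\label{apriori}
s(x)\ge\delta\qquad\text{for all }(x,t)\in\cW .
\end{equation}
Then a deterministic algorithm finds a rational $x$ with $(x,1)\in\cW$ and
$\|H(x,1)\|\le\varepsilon$. It runs in time polynomial in the lengths of $\Omega$, $x_0$
and the chain, and in $\log(M/\varepsilon)$.
\end{theorem}

\begin{proof}
We construct rational points $x_j$ with
$$(x_j,t_j)\in\cW,\qquad\|H(x_j,t_j)\|\le\frac\varepsilon2+\frac{j\varepsilon}{2J}.$$
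Number the $\xi_a$ so that the matrix $\ell$ with rows $\ell_1,\ldots,\ell_n$ is
nonsingular. Given $x_{j-1}$, define $R:\Omega\to\bC^n$ by
$$R_a(x)=\exp(\xi_a(x)-\xi_a(x_{j-1}))-1,\qquad a=1,\ldots,n.$$
Then $\|R\|\le4$, $R(x_{j-1})=0$ and $R'(x_{j-1})=\ell$. For $|w|<3$ put
\begin{equation}\label{stage}
t(w)=t_j+w(t_{j-1}-t_j),\qquad H_j(x,w)=H(x,t(w))+\eta R(x).
\end{equation}

The determinant of $D_xH_j(x_{j-1},1)$ is a polynomial of degree $n$ in $\eta$, with
leading coefficient $\det\ell$. Let $\eta_0=\varepsilon/(16nJ)$. The $n$th finite
difference of this polynomial with step $\eta_0$ equals $n!\,\eta_0^n\det\ell$. So its
modulus is at least $(\eta_0/2)^n|\det\ell|$ at one of the values
$\eta=0,\eta_0,\ldots,n\eta_0$. By approximate evaluation, select one of these values
at which the modulus is at least half of this bound. Then
$\|\eta R\|\le\varepsilon/(4J)$.

Apply Corollary \ref{disc} to $H_j$ and $x_{j-1}$, with a parameter $\varepsilon'$
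smaller than both $\varepsilon$ and the determinant bound just obtained. On the
resulting path,
$$H(x,t(w))=H(x_{j-1},t_{j-1})-\eta R(x),$$
which has norm less than $\varepsilon$. Hence $(x,t(w))$ stays in $\cW$. By
(\ref{apriori}) we have $s(x^*)\ge\delta>\varepsilon'$, so $|w^*|\le\varepsilon'$.

Round $x^*$ to a rational $x_j$ within $\varepsilon'$. By Cauchy's estimate,
$H(x,t(w))$ is Lipschitz on $\{s\ge\varepsilon/2,\ |w|\le1\}$, with a constant whose
logarithm is polynomial. We may therefore fix $\varepsilon'$ in advance, with
$\log(1/\varepsilon')$ polynomial, so that the segment from $(x^*,w^*)$ to $(x_j,0)$
lies in this set and $H(x,t(w))$ varies by at most $\varepsilon/(4J)$ along it. Then
$x_j$ has both required properties.

The numbers $\varepsilon'$ and $L$ can be taken the same in all $J$ stages. With the
distance bound in Theorem \ref{maxp}, this shows that every $x_j$ has polynomial
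length. The output is $x_J$.
\end{proof}

The construction is summarized below.

\begin{framed}
\begin{algorithm}
Finding an approximate solution of $H(x,1)=0$ under the hypotheses of
Theorem \ref{main}.
\end{algorithm}
\noindent For $j=1,\ldots,J$, carry out the following.

\medskip\noindent{\bf Initialization.} Form $H_j$ as in (\ref{stage}). Define $D$, $G$,
$p_0$, $\beta$ and the stopping threshold for $s$ as in the proof of
Corollary \ref{disc}. Set $p=p_0$.

\medskip\noindent{\bf Path following.} Until $s(p)$ falls below the threshold, choose
$h$ between $1/(32\lambda(p))$ and $1/(16\lambda(p))$, approximate the $3\Lambda$ points
$y_p(h\omega^l)$, and replace $p$ by the one with the largest computed value of
$\Theta$.

\medskip\noindent{\bf Correction.} Return to the curve $G=G(p_0)$ by (\ref{iter}), and
round the $x$-part to obtain $x_j$.
\end{framed}

\section{Applications}

We first treat the convex homotopy $(1-t)Q+tP$, of which (\ref{han}) is an instance.
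The open set $W$ below is arbitrary, and the algorithm needs no description of it.

\begin{theorem}\label{rouche}
Let $P,Q:\Omega\to\bC^n$ be holomorphic and bounded by $M$ on a normalized polyhedron.
Let $W$ be an open set on which $s\ge\delta$, and let $x_0\in W$ be a rational zero of
$Q$. Suppose that
\begin{equation}\label{rcond}
\|P-Q\|\le\max\{\|P\|,\|Q\|\}-2\delta\qquad\text{on }\partial W .
\end{equation}
Then one can find a rational $x\in W$ with $\|P(x)\|\le\varepsilon$, deterministically,
in time polynomial in the lengths of $\Omega$ and $x_0$ and in
$\log(M/(\delta\varepsilon))$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon<\delta$. Let $H=(1-t)Q+tP$ and $\gamma=\delta/(2M)$. Consider
the lens defined by $|t|<1+\gamma$ and $|1-t|<1+\gamma$. We have
$H=Q+t(P-Q)=P-(1-t)(P-Q)$. So for $t$ in the lens and $x\in\partial W$,
$$\|H\|\ge\max\{\|P\|,\|Q\|\}-(1+\gamma)\|P-Q\|\ge2\delta-2\gamma M=\delta .$$

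For $t\in[0,1]$, the lens contains the open disc about $t$ of radius
$d(t)=\gamma+\min\{t,1-t\}$. The rule $t_j=\min\{1,\ t_{j-1}+d(t_{j-1})/4\}$ gives a
chain with $J=O(\log(1/\gamma))$ whose neighborhood $U$ lies in the lens. Hence
$\cW\subset W\times U$, and Theorem \ref{main} applies with the bound $3M$.
\end{proof}

Taking $Q=P-P(x_0)$, we see that it suffices to know one rational point $x_0\in W$ with
$$\|P(x_0)\|\le\inf_{\partial W}\|P\|-2\delta .$$

As another example, consider $\cA x^{m-1}=g(x)$, where $\cA=\alpha\cI-\cB$ is an
M-tensor and $g$ is bounded and holomorphic on the box $|\Re x_i|,|\Im x_i|<2$. Suppose
that, for each $i$, the $i$th row sum of $\cA$ is at least $|g_i|+2\delta$ on the closed
unit polydisc, with $\delta\le1/4$. Then (\ref{rcond}) holds on the unit polydisc with
$P=\cA x^{m-1}-g$ and $Q=\alpha\cI x^{m-1}$. We may start at $x_0=0$, although this zero
of $Q$ has multiplicity $(m-1)^n$.

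No degree enters the analysis in Section 2. In logarithmic coordinates we can therefore
treat polynomials of exponentially large degree. Let
$$P_i(x)=\sum_{a\in S_i}p_{i,a}x^a,\qquad i=1,\ldots,n,$$
where the $S_i\subset\bZ^n$ are finite sets written in binary and the coefficients are
rational, possibly zero. Let $\bar a_i$ be the average of the points of $S_i$, and let
$\Gamma_i$ be the convex hull of $S_i-\bar a_i$.

\begin{theorem}\label{sparse}
Suppose that each $S_i$ affinely spans $\bR^n$, and let $\rho\ge1$ be a given integer
with $\Gamma_i\subset\rho\Gamma_j$ for all $i,j$. In deterministic time polynomial in the
length of the input, $\rho$ and $\log(1/\varepsilon)$, one can find a rational $u$ such
that $x=(e^{u_1},\ldots,e^{u_n})$ satisfies
$$|P_i(x)|\le\varepsilon\max_{a\in S_i}|x^a|,\qquad i=1,\ldots,n .$$
\end{theorem}

Thus $x$ becomes an exact zero after one coefficient of each $P_i$ is changed by at most
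$\varepsilon$. If the $S_i$ coincide, one can take $\rho=1$.

\begin{proof}
Put
$$f_i(u)=\sum_{a\in S_i}p_{i,a}e^{(a-\bar a_i)\cdot u},\qquad
\nu_i(u)=\max_{a\in S_i}|e^{(a-\bar a_i)\cdot u}| .$$
Then $1\le\nu_i\le\nu_j^\rho$ for all $i,j$, and we need $|f_i|\le\varepsilon\nu_i$.

Choose $a_i\in S_i$ successively so that the vectors $a_i-\bar a_i$ are linearly
independent. Let $\tilde f_i=f_i+\eta e^{(a_i-\bar a_i)\cdot u}$. Then
$\det\tilde f'(0)$ has degree exactly $n$ in $\eta$. It is a nonzero rational number of
polynomial length at one of $n+1$ equally spaced values $\eta\in[0,\varepsilon/2]$. Fix
that value, and put $F_0=1+\|\tilde f(0)\|$.

Choose an integer $T\ge1+\rho\log(12F_0/\varepsilon)$ of polynomial size. Let $\Omega$ be
defined by the functions
$$\xi_{i,a}(u)=\frac{T-(a-\bar a_i)\cdot u}{|S_i|\,T},\qquad a\in S_i,\quad i=1,\ldots,n.$$
For each $i$ these sum to $1$, so $\Omega$ is a normalized polyhedron. All the
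exponentials above are bounded by $e^T$ on it.

Apply Corollary \ref{disc} to $H(u,w)=\tilde f(u)-w\tilde f(0)$, starting at $u=0$. Use a
parameter $\varepsilon'$ that is at most $|\det\tilde f'(0)|$, $\varepsilon/(4F_0)$ and
every $1/(|S_i|T)$. We obtain $\tilde f(u^*)=w^*\tilde f(0)$ with $|w^*|<3$.

If $|w^*|\le\varepsilon'$, then $\|\tilde f(u^*)\|\le\varepsilon/4$. If
$s(u^*)\le\varepsilon'$, then $\nu_i(u^*)\ge e^{T-1}$ for some $i$. In that case
$\nu_j(u^*)\ge12F_0/\varepsilon$ for every $j$, while $\|\tilde f(u^*)\|\le3F_0$. In both
cases $|\tilde f_j(u^*)|\le\varepsilon\nu_j(u^*)/4$, and so
$|f_j(u^*)|\le3\varepsilon\nu_j(u^*)/4$ for all $j$. Each function $f_j/\nu_j$ is
Lipschitz with a constant of polynomial length. So it suffices to round $u^*$ to
polynomially many digits.
\end{proof}

We return to (\ref{multisys}). Call $\cA$ \emph{nonsingular with constant} $\sigma>0$ if
$$\|\cA x^{m-1}\|\ge\sigma\|x\|^{m-1}\qquad\text{for all }x\in\bC^n .$$
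Such a constant exists exactly when $\cA x^{m-1}=0$ has only the zero solution. For a
nonsingular M-tensor and $v>0$ with $\cA v^{m-1}>0$, one can take
$\sigma=\min_i(\cA v^{m-1})_i/\|v\|^{m-1}$. Indeed, if $i$ maximizes $\tau=|x_i|/v_i$,
then $|(\cA x^{m-1})_i|\ge\tau^{m-1}(\cA v^{m-1})_i$ and $\tau\ge\|x\|/\|v\|$.

\begin{corollary}\label{tensor}
Let $\cA$ be a rational tensor that is nonsingular with a given rational constant
$\sigma$. Let $\cA x^{m-1}$ be presented as a list of monomials with exponents in binary.
For every rational $b\in\bC^n$, one can find a rational $x\in\bC^n$ with
$\|\cA x^{m-1}-b\|\le\varepsilon$, deterministically, in time polynomial in the lengths
of this list, $b$ and $\sigma$, and in $\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
Let every $S_i$ be the set consisting of all exponents in the list, the origin, and
$m-1$ times each unit vector. Then $\rho=1$ and
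$\max_{a\in S_i}|x^a|=\max\{1,\|x\|^{m-1}\}$. Put $X=\max\{1,2\|b\|/\sigma\}$, and apply
Theorem \ref{sparse} with accuracy at most $\min\{\sigma/2,\varepsilon/(2X)\}$.

If $\|x\|\ge1$, then $\sigma\|x\|^{m-1}\le\|b\|+\sigma\|x\|^{m-1}/2$. Thus
$\|x\|^{m-1}\le X$ in all cases, and the residual is at most $\varepsilon/2$. Within
distance $1/m$ of $x$, each monomial of degree $m-1$ has derivative of norm at most
$3mX$. So rounding $x$ to polynomially many digits adds at most $\varepsilon/2$ to the
residual.
\end{proof}

The output is in general complex, and it need not be the positive solution when one
exists. Deciding whether a real solution exists is NP-hard for nonsingular tensors. For
integers $k_1,\ldots,k_n$, the system $x_i^2=1$ $(i\le n)$,
$x_{n+1}^2+(\sum_ik_ix_i)^2=0$ has a nonsingularity constant of polynomial length, and it
has a real solution exactly when $\sum_i\pm k_i=0$ for some choice of signs.

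The path in Corollary \ref{disc} lies exactly on the curve. This lets us work on a
prescribed irreducible variety, whose degree may be exponential, while knowing only one
of its points.

\begin{theorem}\label{variety}
Let $1\le k\le n$. Let $F:\bC^n\to\bC^{n-k}$ and $P:\bC^n\to\bC^k$ be polynomial maps with
rational coefficients and degree at most $d$, given as lists of monomials. Let $x_0$ be a
rational zero of $F$ at which $F'$ has rank $n-k$, and let $Z$ be the irreducible
component of $\{F=0\}$ through $x_0$. In deterministic time polynomial in the length of
the input, $d$ and $\log(1/\varepsilon)$, one can compute a point $x^*\in Z$ with
$$\|P(x^*)\|\le\varepsilon\max\{1,\|x^*\|\}.$$
\end{theorem}

\begin{proof}
Choose a projection $\pi$ onto $k$ of the coordinates such that $(F,\pi)$ has nonsingular
derivative at $x_0$. Put $\tilde P=P+\eta\pi$. The Jacobian determinant of
$(F,\tilde P)$ at $x_0$ has degree exactly $k$ in $\eta$. Fix one of $k+1$ equally spaced
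values $\eta\in[0,\varepsilon/2]$ at which it is nonzero.

Let $F_0=1+\|\tilde P(x_0)\|$, and choose an integer $r\ge2\|x_0\|+12F_0/\varepsilon$ of
polynomial length. Let $\Omega$ be the box defined by the functions $(r\pm x_j)/(2r)$ and
$(r\pm ix_j)/(2r)$. Apply Corollary \ref{disc} to
$$H(x,w)=(F(x),\ \tilde P(x)-w\tilde P(x_0)),$$
with a parameter $\varepsilon'$ that is at most $1/4$, $\varepsilon/(2F_0)$ and the modulus
of the determinant above.

Along the path, $F=0$ and $F'$ has full rank. So $\{F=0\}$ is smooth there, and the path
cannot leave $Z$. If $|w^*|\le\varepsilon'$, then $\|\tilde P(x^*)\|\le\varepsilon/2$. If
$s(x^*)\le1/4$, then $\|x^*\|\ge r/2$ and
$\|\tilde P(x^*)\|\le3F_0\le\varepsilon\|x^*\|/2$. Since
$\|\eta\pi(x^*)\|\le\varepsilon\|x^*\|/2$, the claim follows.
\end{proof}

These are complexity results, and we do not claim that the method is practical as it
stands: our bound for one stage is $O(qL^6)$ steps. Also, Theorem \ref{sparse} does not
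cover mixed systems with lower-dimensional Newton polytopes, such as the general
multihomogeneous systems of \cite{AGR24}. For those systems, reaching the boundary may
settle only some of the equations.

\end{document}
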